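\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ddt}{\frac{\dd}{\dd t}}
\newcommand{\step}[2]{\par\medskip\noindent\textit{\underline{Step #1:} #2.}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Subgradient ensemble Kalman inversion:\\ well-posedness for nonlinear models and last-iterate rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

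\begin{document}
\maketitle

\begin{abstract}
Subgradient ensemble Kalman inversion (SEKI), introduced by Weissmann, combines ensemble Kalman inversion with a convex, non-smooth regularizer. Its known well-posedness theorem requires a linear forward map, an invertible ensemble covariance, and a single subgradient taken at the ensemble mean. We remove all three restrictions. For locally Lipschitz forward maps and any ensemble size, both the mean-subgradient flow and the particle-wise flow have unique maximal solutions, and we give growth conditions under which these are global. For the explicit scheme with a linear forward map, we prove the optimal last-iterate rate $\cO(1/k)$ for semialgebraic regularizers, such as $\ell_1$ and total variation, and the rate $\cO(\log k/k)$ without semialgebraicity. The power of the logarithm cannot be lowered uniformly in the dimension. The example showing this also disproves the previously stated averaged rate for general Lipschitz regularizers. A semi-implicit scheme attains $\cO(1/k)$ for general convex regularizers without strong convexity.
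\end{abstract}

\section{Introduction}
An unknown parameter is often estimated from indirect data by minimizing a data misfit plus a penalty. Penalties that promote sparsity, preserve edges or enforce constraints are convex but not differentiable. The forward model, for its part, is frequently nonlinear and available only as a black box. Ensemble Kalman inversion (EKI) is designed for such models: it replaces their derivatives by the empirical covariances of an ensemble, which is usually much smaller than the parameter dimension.

Weissmann \cite{W26} brought non-smooth penalties into EKI by adding a covariance-preconditioned subgradient to the dynamics, and called the result subgradient EKI (SEKI). The direct formulation gives each particle its own subgradient. Because the covariance is then hard to control, \cite{W26} analyzes a simplified flow with one subgradient at the ensemble mean. Theorem~3.1 there asserts well-posedness of this flow, and Theorem~4.4 states an $\cO(\log k/k)$ bound on the time-averaged error of its explicit discretization. Both concern linear models and positive definite covariances, hence more particles than unknowns. Nonlinear models, smaller ensembles and proximal discretizations are left open. We therefore ask:
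\begin{center}
\textit{Is SEKI well-posed without these restrictions,\\ and how fast does its current iterate converge?}
\end{center}

\subsection{Related work}
EKI was formulated in \cite{ILS13}, and its continuous-time theory was developed in \cite{SS17,CST20,W22,BW21} for smooth objectives. Constraints have been imposed through constrained updates \cite{ABLSS19}, projections \cite{CSW19} and barriers \cite{HW23}, and $\ell_p$ penalties through a change of variables \cite{L21}. The recent randomized method of \cite{LLSW26} converges linearly for strongly convex linear least-squares problems. To our knowledge, the results of \cite{W26} are the strongest so far for general convex regularizers.

Inclusions in which a state-dependent matrix multiplies a subdifferential were studied in \cite{GRR12}. That theory assumes a uniformly positive definite matrix and a convex function with closed domain and linear growth on it. We adapt its penalization and uniqueness arguments. An ensemble covariance is not uniformly positive definite, and we control it by a finite-ensemble version of a covariance estimate from covariance-modulated optimal transport \cite{BEHMS23}.

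For a $\mu$-strongly convex objective and steps $1/(\mu k)$, the last iterate of the subgradient method has objective gap $\cO(\log k/k)$ \cite{SZ13}. This is optimal among dimension-free anytime bounds \cite{HLPR19,dF26}. SEKI selects the smaller effective step $1/(2\mu k)$, which this upper bound does not cover. In fixed dimension, Beretta, Cesari, Colomboni and Paudice \cite{BCCP26} compare the last and the best iterate by a geometric argument, which we use in Lemma~\ref{lem:last}. Convergence of subgradient sequences for semialgebraic functions is studied by stratification in \cite{LS25,CS26}. Our argument uses instead the minimal face of a convex set, an idea familiar from facial reduction \cite{BW81}.

\subsection{Contributions}
\begin{itemize}
\item \textbf{Well-posedness.} Theorem~\ref{thm:wp} extends \cite[Theorem~3.1]{W26} to nonlinear forward maps, to all ensemble sizes and to the particle-wise flow. It also gives Lipschitz dependence on the initial ensemble.
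\item \textbf{Last-iterate rates.} For the explicit scheme of \cite{W26}, Theorem~\ref{thm:rate} bounds the error of every iterate by $\cO(1/k)$ if the regularizer is semialgebraic, and by $\cO(\log k/k)$ otherwise. It allows singular covariances, unbounded subgradients and larger steps.
\item \textbf{A semi-implicit scheme.} Theorem~\ref{thm:prox} gives the rate $\cO(1/k)$ with an explicit, dimension-free constant. It covers constraints and does not need strong convexity.
\item \textbf{Sharpness and a correction.} For every $\gamma<1$ there is a Lipschitz regularizer for which the error of the explicit scheme is at least of order $(\log k)^\gamma/k$. Hence \cite[Theorem~4.4]{W26} is false in its stated generality, although for semialgebraic regularizers it follows from Theorem~\ref{thm:rate} by averaging. We also show that the particle-wise flow can explode for a globally Lipschitz model and can stall for a linear one.
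\end{itemize}

\paragraph{Outline.} After fixing notation in Section~\ref{sec:setup}, we treat the flows in Section~\ref{sec:wp} and the schemes in Section~\ref{sec:discrete}. Section~\ref{sec:examples} contains the counterexamples, and Section~\ref{sec:conclusion} lists open questions.

\section{Mathematical setup}\label{sec:setup}
We use $\|\cdot\|$ for Euclidean and operator norms. For $C\succeq0$ and $v,w\in\ran C$, let $\langle v,w\rangle_C=v^\top C^+w$, where $C^+$ is the pseudoinverse, and let $\|v\|_C$ be the associated norm. Matrices and maps act on a tuple $x=(x^{(j)})_{j=1}^J$ entry by entry. Inner products of tuples are averaged, so that $\|x\|^2=\frac1J\sum_j\|x^{(j)}\|^2$, and likewise for $\|x\|_C$. The constant $c$ may change from line to line.

\subsection{Inverse problem}
Given $G:\R^d\to\R^K$, data $y\in\R^K$ and a noise covariance $\Gamma\succ0$, the objective is
\[
\Phi_R=\Phi+R,\qquad \Phi(x)=\tfrac12\|G(x)-y\|_\Gamma^2 .
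\]
The following assumption holds throughout. Up to an additive constant, the condition on $R$ is that of \cite{W26}.

\begin{assumption}
The map $G$ is locally Lipschitz, and $R:\R^d\to[0,\infty]$ is proper, convex and lower semicontinuous.
\end{assumption}

\subsection{The two subgradient flows}
Let $x=(x^{(j)})_{j=1}^J$ be an ensemble in $\R^d$ with $J\ge2$, mean $\bar x$ and deviations $e^{(j)}=x^{(j)}-\bar x$. For a vector-valued map $b$ set
\[
C(x)=\frac1J\sum_j e^{(j)}(e^{(j)})^\top,\qquad C^{x,b}=\frac1J\sum_j e^{(j)}b(x^{(j)})^\top .
\]
The EKI drift is $f^{(j)}(x)=C^{x,G}\Gamma^{-1}(y-G(x^{(j)}))$. The \emph{mean-subgradient flow} and the \emph{particle-wise flow} of \cite{W26} are
\begin{alignat}{2}
\dot x^{(j)}&=f^{(j)}(x)-C(x)g^{(j)},\qquad && g^{(1)}=\dots=g^{(J)}\in\partial R(\bar x),\tag{M}\label{eq:M}\\
\dot x^{(j)}&=f^{(j)}(x)-C(x)g^{(j)}, && g^{(j)}\in\partial R(x^{(j)}).\tag{P}\label{eq:P}
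\end{alignat}
A \emph{solution} is a locally absolutely continuous curve for which such subgradients exist at almost every time. The subgradients are not required to be integrable. Put $\varphi(x)=R(\bar x)$ for \eqref{eq:M} and $\varphi(x)=\frac1J\sum_jR(x^{(j)})$ for \eqref{eq:P}. In the averaged inner product, both flows read
\begin{equation}\label{eq:flow}
\dot x\in f(x)-C(x)\,\partial\varphi(x).
\end{equation}
We call $x_0$ \emph{admissible} if $x_0\in\overline{\dom\varphi}$. For \eqref{eq:M} this means that the mean lies in $\overline{\dom R}$, and for \eqref{eq:P} that every particle does. Admissibility is necessary for a solution to exist, and it is implicit in \cite{W26}.

Let $\cH=\bar x_0+\ran C(x_0)$ be the affine hull of the initial ensemble.

\begin{assumption}\label{ass:Q}
Either $\cH$ meets the relative interior of $\dom R$, or $R$ is polyhedral and $\cH$ meets $\dom R$.
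\end{assumption}

This is automatic if $C(x_0)\succ0$ or if $R$ is finite. By \cite[Theorem~23.9 and Corollary~6.5.1]{R70}, it implies that for every affine parametrization $u\mapsto a+Bu$ of $\cH$,
\begin{equation}\label{eq:restrict}
\partial[R(a+B\,\cdot)](u)=B^\top\partial R(a+Bu),\qquad \overline{\cH\cap\dom R}=\cH\cap\overline{\dom R}.
\end{equation}
The inclusion $\supset$ in the first identity needs no assumption.

\section{Well-posedness of the SEKI flows in the nonlinear setting}\label{sec:wp}

\begin{theorem}[Well-posedness]\label{thm:wp}
Consider \eqref{eq:M} or \eqref{eq:P} with any $J\ge2$ and an admissible $x_0$ satisfying Assumption~\ref{ass:Q}. There is a solution $x$ on an interval $[0,T_*)$, $0<T_*\le\infty$, with $x(0)=x_0$ and the following properties.
\begin{enumerate}
\item[(i)] Every solution starting from $x_0$ is a restriction of $x$.
\item[(ii)] The affine hull of $x(t)$ equals $\cH$ for all $t<T_*$.
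\item[(iii)] For each $T<T_*$, the solution map into $C([0,T];\R^{dJ})$ is defined and Lipschitz on the admissible ensembles in $\cH^J$ that are sufficiently close to $x_0$.
\item[(iv)] If $T_*<\infty$, then $x$ is unbounded.
\end{enumerate}
Moreover, $T_*=\infty$ in each of the following cases:
\begin{enumerate}
\item[(a)] $G$ is the sum of a linear map and a bounded map;
\item[(b)] $\dom R$ is bounded;
\item[(c)] the flow is \eqref{eq:M} and $G$ is globally Lipschitz.
\end{enumerate}
\end{theorem}

The argument has three parts.
\begin{itemize}
\item Lemma~\ref{lem:local} solves the inclusion as long as the covariance is invertible.
\item Lemma~\ref{lem:cov} shows that the covariance can degenerate only along a curve of infinite length in the norm $\|\cdot\|_C$. Energy dissipation bounds this length. This replaces the closed formula for $C(t)$ used in \cite{W26}.
\item The determinant of the covariance on its range is nonincreasing. This prevents the rank from growing, however large the subgradients are.
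\end{itemize}

\begin{remark}
Theorem~3.1 of \cite{W26} is the case of \eqref{eq:M} with linear $G$ and $C(x_0)\succ0$. Case (a) includes bounded models with Tikhonov augmentation, and case (b) includes all locally Lipschitz models with bounded box constraints. Case (c) fails for \eqref{eq:P}, by Proposition~\ref{prop:blowup}. Assumption~\ref{ass:Q} cannot be omitted. Indeed, let $R(x)=1-\sqrt{x_2}$ on $\R\times[0,1]$ and $R=\infty$ elsewhere. Then $\partial R$ is empty on $\cH=\R\times\{0\}$, while Step~3 of the proof shows that every solution stays in $\cH$.
\end{remark}

Replacing $G$ by $\Gamma^{-1/2}(G-y)$, we assume $y=0$ and $\Gamma=I$ in this section.

\subsection{Sample covariance bounds}
\begin{lemma}\label{lem:cov}
Let $U=\{x:C(x)\succ0\}$.
\begin{enumerate}
\item[(i)] If $x:[s,t]\to U$ is absolutely continuous and $\ell=\int_s^t\|\dot x\|_{C(x)}$, then
\[
e^{-2\ell}C(s)\preceq C(t)\preceq e^{2\ell}C(s),\qquad \|x(t)-x(s)\|\le \ell e^{\ell}\|C(s)\|^{1/2}.
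\]
\item[(ii)] For $x\in U$ and any map $b$ with ensemble average $\bar b$, we have $\|C^{-1/2}C^{x,b}\|\le\|b(x)-\bar b\|\le\|b(x)\|$.
\item[(iii)] Along a $U$-valued solution of \eqref{eq:M} or \eqref{eq:P}, $\det C$ is nonincreasing. Along \eqref{eq:M}, $C$ itself is nonincreasing.
\end{enumerate}
\end{lemma}

\begin{proof}
For $v\in\R^d$, the Cauchy--Schwarz inequality gives
\[
\Big|\ddt v^\top Cv\Big|=\Big|\frac2J\sum_j\langle v,e^{(j)}\rangle\langle v,\dot x^{(j)}\rangle\Big|\le2\,(v^\top Cv)\,\|\dot x\|_C .
\]
Integrating yields the first claim of (i), and $\|\dot x\|\le\|C\|^{1/2}\|\dot x\|_C$ yields the second. For unit vectors $v,w$,
\[
v^\top C^{-1/2}C^{x,b}w=\frac1J\sum_j\langle v,C^{-1/2}e^{(j)}\rangle\langle b(x^{(j)})-\bar b,w\rangle .
\]
The first factors have mean square one, which proves (ii). Finally,
\[
\ddt\log\det C=\frac2J\sum_j\langle e^{(j)},\dot x^{(j)}\rangle_C
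=-2\tr\big(C^{-1}C^{x,G}(C^{x,G})^\top\big)-\frac1{J^2}\sum_{i,j}\langle x^{(i)}-x^{(j)},g^{(i)}-g^{(j)}\rangle .
\]
This is nonpositive because $\partial R$ is monotone. For \eqref{eq:M}, the common subgradient cancels from the deviations, so $\dot C=-2C^{x,G}(C^{x,G})^\top\preceq0$.
\end{proof}

\subsection{Local existence and uniqueness}
We use two facts about a proper, convex, lower semicontinuous $\varphi$ on a bounded time interval \cite[Proposition~2.5, Example~2.3.3, Lemma~3.3]{B73}.
\begin{itemize}
\item \emph{Closedness.} If $z_n\to z$ and $g_n\rightharpoonup g$ in $L^2$, and $g_n\in\partial\varphi(z_n)$ a.e., then $g\in\partial\varphi(z)$ a.e.
\item \emph{Chain rule.} If $z\in W^{1,2}$, $g\in L^2$ and $g\in\partial\varphi(z)$ a.e., then $\varphi(z)$ is absolutely continuous with derivative $\langle g,\dot z\rangle$.
\end{itemize}

\begin{lemma}\label{lem:local}
Let $U\subset\R^N$ be open. Let $f:U\to\R^N$ and $H:U\to\R^{N\times N}$ be locally Lipschitz, with $H(z)$ symmetric positive definite. Let $\varphi:\R^N\to[0,\infty]$ be proper, convex and lower semicontinuous, and put $X=U\cap\overline{\dom\varphi}$. For each $z_0\in X$, the inclusion
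\[
\dot z\in f(z)-H(z)\partial\varphi(z),\qquad z(0)=z_0,
\]
has a unique maximal solution $z:[0,T_*)\to U$. It satisfies $\dot z\in L^2_{\rm loc}((0,T_*))$, and if $T_*<\infty$ it is not contained in any compact subset of $U$. For $T<T_*$, the solution map into $C([0,T];\R^N)$ is defined and Lipschitz on a neighborhood of $z_0$ in $X$.
\end{lemma}

\begin{proof}
With $P=H^{-1}$, the inclusion says that $g:=P(z)(f(z)-\dot z)\in\partial\varphi(z)$. Solutions stay in the affine hull of $\dom\varphi$. In coordinates $z=z_0+Bv$ on this hull, the inclusion is equivalent to $B^\top Pf-B^\top PB\dot v\in\partial[\varphi(z_0+B\,\cdot)](v)$, which has the same form. We may therefore assume that $\dom\varphi$ has nonempty interior.

\step{1}{Stability}
Let $z,z'$ be solutions in a compact subset of $U$, and let $w=z-z'$. Monotonicity of $\partial\varphi$ gives
\[
\langle P(z)\dot w+(P(z)-P(z'))\dot z',w\rangle\le\langle P(z)f(z)-P(z')f(z'),w\rangle\le c\|w\|^2 .
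\]
Hence $\ddt\langle P(z)w,w\rangle\le c(1+\|\dot z\|+\|\dot z'\|)\|w\|^2$. By Gronwall's inequality,
\begin{equation}\label{eq:stab}
\|w(t)\|\le c\exp\Big(c\int_0^t(1+\|\dot z\|+\|\dot z'\|)\Big)\|w(0)\| .
\end{equation}
In particular, solutions are unique.

\step{2}{A bound independent of the initial energy}
Choose $a$, $\kappa>0$ and $M$ such that $\varphi\le M$ on the closed ball of radius $\kappa$ about $a$. Testing $g\in\partial\varphi(z)$ against the points of this ball gives
\[
\langle g,z-a\rangle\ge\kappa\|g\|+\varphi(z)-M .
\]
Let $\cB\subset U$ be a closed ball about $z_0$, of radius $\delta$, on which $\|(H(z)P(z_0)-I)(z-a)\|\le\kappa/2$. While a solution stays in $\cB$,
\[
\ddt\tfrac12\langle P(z_0)(z-a),z-a\rangle\le c-\langle H(z)P(z_0)(z-a),g\rangle\le c+M-\tfrac\kappa2\|g\|-\varphi(z).
\]
Thus there is $c_1$ such that every solution $z:[0,T]\to\cB$ with $T\le1$ satisfies
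\begin{equation}\label{eq:BV}
\int_0^T\big(\|\dot z\|+\varphi(z)\big)\le c_1 .
\end{equation}
By \eqref{eq:stab}, any two such solutions satisfy $\|z-z'\|_\infty\le c_2\|z(0)-z'(0)\|$ with a fixed $c_2\ge1$.

\step{3}{Initial values of finite energy}
Compose $f$ and $H$ with the projection onto $\cB$. They become bounded and globally Lipschitz, and $H$ becomes uniformly positive definite. The Moreau envelope $\varphi_\tau$ satisfies $0\le\varphi_\tau\le\varphi$ and has a Lipschitz gradient with $\nabla\varphi_\tau(z)\in\partial\varphi(z-\tau\nabla\varphi_\tau(z))$. Solve $\dot z_\tau=f(z_\tau)-H(z_\tau)\nabla\varphi_\tau(z_\tau)$ from a given point of $\dom\varphi$. Then
\begin{equation}\label{eq:energy}
\ddt\varphi_\tau(z_\tau)=\langle f-\dot z_\tau,\dot z_\tau\rangle_H\le\tfrac12\|f\|_H^2-\tfrac12\|\dot z_\tau\|_H^2 .
\end{equation}
So $\dot z_\tau$ and $\nabla\varphi_\tau(z_\tau)$ are bounded in $L^2(0,1)$. Along a sequence $\tau\to0$ they converge weakly and $z_\tau$ converges uniformly. By closedness, the limit is a $W^{1,2}$ solution of the modified inclusion.

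Let $\cB'$ be the open ball of radius $\delta/(8c_2)$ about $z_0$. Fix one solution starting in $\cB'\cap\dom\varphi$, and choose $T_0\in(0,1]$ such that it stays within $\delta/2$ of $z_0$ on $[0,T_0]$. On this interval, any other solution starting in $\cB'\cap\dom\varphi$ is within $\delta/4$ of the fixed one as long as it stays in $\cB$. It therefore cannot reach the boundary of $\cB$, and it solves the original inclusion on $[0,T_0]$.

\step{4}{General initial values}
Approximate a point of $\cB'\cap X$ by points of $\cB'\cap\dom\varphi$. By Step~2, the corresponding solutions $z_n$ converge uniformly on $[0,T_0]$ to some $z$. Fix $\sigma\in(0,T_0)$. By \eqref{eq:BV}, there is $t_n\in(0,\sigma)$ with $\varphi(z_n(t_n))\le c_1/\sigma$. By the chain rule, \eqref{eq:energy} also holds for $\varphi(z_n)$, so $\dot z_n$ is bounded in $L^2(\sigma,T_0)$. By closedness, $z$ is a $W^{1,2}$ solution on $[\sigma,T_0]$, and $\int_\sigma^{T_0}\|\dot z\|\le c_1$. Since $\sigma$ is arbitrary and $z$ is continuous at $0$, it is absolutely continuous on $[0,T_0]$.

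Every point of $X$ thus has a neighborhood in $X$ on which the solution map is defined and Lipschitz up to a positive time. On a compact subset of $X$, the radius, the time and the Lipschitz constant can be chosen uniformly. The remaining claims follow by concatenating local solutions.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:wp}}
\begin{proof}
In Steps 1 and 2 we assume $C(x_0)\succ0$ and consider solutions in $U=\{x:C(x)\succ0\}$.

\step{1}{Bounded solutions do not degenerate}
Lemma~\ref{lem:local}, applied to \eqref{eq:flow}, gives a unique maximal $U$-valued solution and property (iii). On $(0,T_*)$ the chain rule yields
\begin{equation}\label{eq:diss}
\ddt\varphi(x)=\langle f-\dot x,\dot x\rangle_C\le\tfrac12\|f\|_C^2-\tfrac12\|\dot x\|_C^2,
\end{equation}
and Lemma~\ref{lem:cov}(ii) yields
\begin{equation}\label{eq:drift}
\|f(x)\|_C\le\|G(x)-\bar G\|\,\|G(x)\| .
\end{equation}
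The right-hand side of \eqref{eq:drift} does not involve $C^{-1}$. Suppose that $T_*<\infty$ and that $x$ is bounded, and fix $s\in(0,T_*)$. Since $\varphi\ge0$, we obtain $\int_s^{T_*}\|\dot x\|_C^2<\infty$, and so $\int_s^{T_*}\|\dot x\|_C<\infty$. By Lemma~\ref{lem:cov}(i), the solution stays in a compact subset of $U$. This contradicts Lemma~\ref{lem:local} and proves (iv).

\step{2}{Global existence}
Assuming $T_*<\infty$, we show in each case that $x$ is bounded on $[s,T_*)$.

In case (a), write $G=A+b$ with $A$ linear and $b$ bounded, and set
\[
\tilde f=f+CA^\top Ax=-C^{x,A}b(x)-C^{x,b}G(x).
\]
Lemma~\ref{lem:cov}(ii) gives $\|\tilde f\|_C\le c(1+\|Ax\|)$. The energy $\mathcal E=\varphi(x)+\frac12\|Ax\|^2$ therefore satisfies
\[
\dot{\mathcal E}=\langle\tilde f-\dot x,\dot x\rangle_C\le c(1+\mathcal E)-\tfrac12\|\dot x\|_C^2 .
\]
Gronwall's inequality gives $\int_s^{T_*}\|\dot x\|_C^2<\infty$, and $x$ is bounded by Lemma~\ref{lem:cov}(i).

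In case (b), the particles of \eqref{eq:P} lie in $\overline{\dom R}$. For \eqref{eq:M} the mean lies there, and the deviations are bounded by Lemma~\ref{lem:cov}(iii).

In case (c), $C(t)\preceq C(0)$, so $\|G(x)-\bar G\|\le c$, and \eqref{eq:drift} gives $\|f\|_C\le c(1+\|x\|)$. Also $\ddt\|x\|^2\le c\|x\|^2+\frac12\|\dot x\|_C^2$. Adding \eqref{eq:diss}, we get $\ddt(\varphi(x)+\|x\|^2)\le c(1+\|x\|^2)$, and $x$ is bounded.

\step{3}{Every solution keeps its affine hull}
Now let $x$ be any solution on $[0,T]$, with no condition on $C(x_0)$. Let $r$ be the largest rank of $C(t)$ on $[0,T]$. If $r=0$, then $x$ is constant. Otherwise, let $\mathcal I$ be a component of the relatively open set of times at which the rank is $r$.

Let $E(t)\in\R^{d\times J}$ be the matrix of deviations. All particle velocities lie in $\ran E$, so $\dot E=E(E^+\dot E)$. On $\mathcal I$ the rank is constant, so $E^+$ is continuous and $E^+\dot E$ is locally integrable. For each $v\in\R^d$, the row $v^\top E$ thus solves a linear equation, and it vanishes either nowhere or everywhere on $\mathcal I$. Hence $\ran E$ is constant on $\mathcal I$. Since $\dot{\bar x}\in\ran E$, the affine hull is constant too.

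In coordinates $x^{(j)}=a+Bu^{(j)}$ on this hull, $u$ solves the same flow in $\R^r$, with data $G(a+B\,\cdot)$ and $R(a+B\,\cdot)$ and subgradients $B^\top g^{(j)}$. Moreover $C(u)\succ0$ on $\mathcal I$. By Lemma~\ref{lem:cov}(iii) and continuity, $\det C(u)$ is positive at the left endpoint of $\mathcal I$. This endpoint therefore belongs to $\mathcal I$ and must be $0$, so the hull is $\cH$. Next, $u$ is bounded, so by Step~1 it extends beyond the right endpoint of $\mathcal I$ with positive definite covariance. By continuity, that endpoint also belongs to $\mathcal I$. Hence $\mathcal I=[0,T]$.

\step{4}{Conclusion}
By Step~3, every solution from $x_0$ corresponds to a full-rank solution of the problem restricted to $\cH$. Conversely, by \eqref{eq:restrict}, the restricted initial ensemble is admissible and every restricted solution lifts to a solution of \eqref{eq:flow}. Conditions (a)--(c) pass to the restriction. The theorem now follows from Steps 1 and 2 applied on $\cH$. If $\cH$ is a point, then $\partial R$ is nonempty there by \eqref{eq:restrict}, and the solution is constant.
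\end{proof}

\section{Discrete time: last-iterate convergence}\label{sec:discrete}
Let $G(x)=Ax$ and $S=A^\top\Gamma^{-1}A$, where $A$ may contain a Tikhonov block. With $h>0$ and $C_k=C(x_k)$, $C_0\ne0$, consider
\begin{equation}\label{eq:scheme}
x_{k+1}^{(j)}=x_k^{(j)}-hC_kA^\top\Gamma^{-1}(Ax_k^{(j)}-y)-hC_kg_k .
\end{equation}
The \emph{explicit scheme} of \cite{W26} takes any $g_k\in\partial R(\bar x_k)$. The \emph{semi-implicit scheme} takes $g_k\in\partial R(\bar x_{k+1})$. Both stay in $\cH$, so the target is a minimizer $x_*$ of $\Phi_R$ over $\cH$. If $C_0\succ0$, this is a global minimizer. For the explicit scheme we assume the following.

\begin{assumption}\label{ass:explicit}
The matrix $A$ is injective on $\ran C_0$, and $h\lambda_{\max}(C_0S)<1$. The function $R$ is finite, and there is $M$ such that $\|g\|\le M(1+\|x\|)$ whenever $g\in\partial R(x)$.
\end{assumption}

Then $x_*$ exists and is unique. For comparison, \cite[Theorem~4.4]{W26} assumes $C_0\succ0$, $0\prec\mu I\preceq S\preceq LI$, bounded subgradients and $h\le\mu/(4L^2\lambda_{\max}(C_0))$. These conditions imply Assumption~\ref{ass:explicit}.

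\subsection{Ensemble collapse}
We diagonalize the covariance, as is done in continuous time in \cite{BW21}. Let $r$ be the rank of $C_0$.

\begin{lemma}\label{lem:collapse}
Let $h\lambda_{\max}(C_0S)<1$. There are $B\in\R^{d\times r}$ with $\ran B=\ran C_0$ and diagonal matrices $Q_k\succ0$ such that $\Lambda=B^\top SB$ is diagonal with entries in $\{0,1\}$ and
\[
hC_k=BQ_kB^\top,\qquad Q_{k+1}=T_k^2Q_k,\qquad T_k=I-Q_k\Lambda,\qquad \|Q_0\Lambda\|=h\lambda_{\max}(C_0S).
\]
If $A$ is injective on $\ran C_0$, then $\Lambda=I$, $Q_{k+1}^{-1}-Q_k^{-1}\to2I$, and $Q_k=\frac1{2k}I+\cO(k^{-2}\log k)$.
\end{lemma}

\begin{proof}
Write $hC_0=B_0B_0^\top$ with $r$ columns, rotated so that $B_0^\top SB_0$ is diagonal. Rescaling the columns gives $B$ and $Q_0$. The matrices $hC_0S$ and $Q_0\Lambda$ have the same nonzero eigenvalues. The recursion follows from $e_{k+1}^{(j)}=(I-hC_kS)e_k^{(j)}$ and $(I-hC_kS)B=BT_k$.

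If $\Lambda=I$, each diagonal entry of $Q_k$ satisfies $q_{k+1}=q_k(1-q_k)^2$ with $q_0\in(0,1)$. Hence
\[
2\le\frac1{q_{k+1}}-\frac1{q_k}=\frac{2-q_k}{(1-q_k)^2}\le2+cq_k .
\]
The lower bound gives $q_k\le1/(2k)$, and the upper bound then gives $1/q_k=2k+\cO(\log k)$.
\end{proof}

Write $\bar x_k=x_*+Bu_k$ and define
\begin{align*}
\rho(u)&=R(x_*+Bu)-R(x_*)+\langle\nabla\Phi(x_*),Bu\rangle,\\
F(u)&=\Phi_R(x_*+Bu)-\Phi_R(x_*)=\tfrac12u^\top\Lambda u+\rho(u).
\end{align*}
The function $\rho$ is convex with $\rho(0)=0$. It is nonnegative, as one sees by letting $t\downarrow0$ in $0\le F(tu)/t\le\frac t2u^\top\Lambda u+\rho(u)$. The mean evolves by
\begin{equation}\label{eq:mean}
u_{k+1}=T_ku_k-Q_k\xi_k,\qquad \xi_k=B^\top(\nabla\Phi(x_*)+g_k).
\end{equation}
Here $\xi_k\in\partial\rho(u_k)$ for the explicit scheme, and $\xi_k\in\partial\rho(u_{k+1})$ for the semi-implicit one.

\subsection{Convergence analysis of the explicit scheme}
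A function is \emph{semialgebraic} if its graph is a finite union of sets defined by finitely many polynomial equations and inequalities. Examples are the $\ell_1$ norm, isotropic and anisotropic total variation, group norms, the nuclear norm, and their sums.

\begin{theorem}[Last-iterate rates]\label{thm:rate}
Under Assumption~\ref{ass:explicit}, there is a constant $c$, independent of the choice of subgradients, such that for all $k\ge2$ the explicit scheme satisfies
\[
\Phi_R(\bar x_k)-\Phi_R(x_*)+\|\bar x_k-x_*\|^2\le
\begin{cases}
c/k&\text{if $R$ is semialgebraic},\\
c\,(\log k)/k&\text{in general}.
\end{cases}
\]
\end{theorem}

The rate $1/k$ is optimal. For $R=0$, \eqref{eq:mean} gives $u_k=(Q_kQ_0^{-1})^{1/2}u_0$, so $k\|u_k\|^2\to\frac12\|u_0\|_{Q_0}^2$.

To pass from the best iterate to the last one, we use a perturbed form of the argument of \cite{BCCP26}.

\begin{lemma}\label{lem:last}
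Let $u_m,\dots,u_n\in\R^r$, $F_m,\dots,F_n\in\R$, and $\varepsilon,\eta_k>0$. Suppose that for $m\le k<n$ and $m\le l\le n$,
\[
F_{k+1}\le F_k+\varepsilon,\qquad \|u_{k+1}-u_l\|^2\le\|u_k-u_l\|^2-\eta_k(F_k-F_l-\varepsilon).
\]
Then $F_n\le\min_kF_k+4(r+1)\varepsilon$.
\end{lemma}

\begin{proof}
Suppose not. For $i=0,\dots,r+1$, let $\ell_i=\min_kF_k+4i\varepsilon$, and let $t_i<n$ be the last index with $F_{t_i}\le\ell_i$. Then $F_k\ge F_{t_i}>\ell_i-\varepsilon$ for $k\ge t_i$. Put $v_i=u_{t_i}-u_n$ and $\sigma_i=\sum_{t_i\le k<n}\eta_k$. For $i<j$, sum the second hypothesis over $t_j\le k<n$, first with $l=t_j$ and then with $l=t_i$. This gives
\[
\|v_j\|^2\le\sigma_j\varepsilon,\qquad \|v_i\|^2\le\|v_j-v_i\|^2-2\sigma_j\varepsilon .
\]
Hence $\langle v_i,v_j\rangle<0$. But $\R^r$ contains at most $r+1$ vectors with pairwise negative inner products.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
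We have $\|\xi_k\|\le c(1+\|u_k\|)$ and $\langle\xi_k,u_k\rangle\ge\rho(u_k)\ge0$. By Lemma~\ref{lem:collapse}, for $k\ge2$,
\begin{equation}\label{eq:pert}
u_{k+1}=u_k-\frac{u_k+\xi_k}{2k}+\zeta_k,\qquad \|\zeta_k\|\le c\,\frac{\log k}{k^2}(1+\|u_k\|).
\end{equation}

\step{1}{Distances}
Squaring \eqref{eq:pert} gives $1+\|u_{k+1}\|^2\le(1+ck^{-2}\log k)(1+\|u_k\|^2)$. So $\|u_k\|\le c_0$ for some $c_0$, and $\xi_k$ is bounded. Let $\Pi$ be any orthogonal projection. Apply it to \eqref{eq:pert}, square, and use $(k+1)(1-\frac1{2k})^2\le k$ to get
\begin{equation}\label{eq:key}
(k+1)\|\Pi u_{k+1}\|^2\le k\|\Pi u_k\|^2-\alpha_k\langle\Pi\xi_k,\Pi u_k\rangle+\frac{\|\Pi\xi_k\|^2}{k}+\omega_k,
\end{equation}
where $\alpha_k=(1+\frac1k)(1-\frac1{2k})\in[1,2]$ and $\omega_k=c\frac{\log k}k(\|u_k\|+\frac1k)$. Put $V_k=k\|u_k\|^2$. Then $\omega_k\le ck^{-5/4}(1+V_k)$, and the choice $\Pi=I$ gives
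\[
1+V_{k+1}\le(1+ck^{-5/4})(1+V_k)+c/k .
\]
Therefore $V_k\le c\log k$ and $\sum_k\omega_k\le c$.

\step{2}{Objective values}
Let $n\ge4$, $m=\lceil n/2\rceil$ and $W_n=1+\max_{k\le n}V_k$. Summing \eqref{eq:key} with $\Pi=I$ over $m\le k<n$ gives $\sum\rho(u_k)\le cW_n$. Also $\sum\|u_k\|^2\le W_n$ over this range. Hence $\min_{m\le k\le n}F(u_k)\le cW_n/n$.

For $k,l\in[m,n]$ we have $\|u_{k+1}-u_k\|\le c/n$ and, by Step~1, $\|\zeta_k\|\|u_k-u_l\|\le c/n^2$. Since $u_k+\xi_k\in\partial F(u_k)$, equation \eqref{eq:pert} gives
\[
\|u_{k+1}-u_l\|^2\le\|u_k-u_l\|^2-\tfrac1k\big(F(u_k)-F(u_l)\big)+c/n^2 .
\]
As $F$ is Lipschitz on bounded sets, Lemma~\ref{lem:last} applies with $\eta_k=1/k$ and $\varepsilon=c/n$. Thus
\begin{equation}\label{eq:values}
F(u_n)\le cW_n/n .
\end{equation}
This proves the general bound. It remains to show that $V_k$ is bounded when $R$, and hence $\rho$, is semialgebraic.

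\step{3}{The subgradients concentrate near a face}
The set $D=\partial\rho(0)$ is compact and convex and contains $0$. Define the linear subspace
\[
\cV=\{v:\ tv\in D\text{ and }-tv\in D\text{ for some }t>0\},
\]
and put $D_*=D\cap\cV$ and $\delta_k=\dist(\xi_k,D_*)$. The set $D_*$ is the minimal face of $D$ containing $0$. Consider
\[
\cK=\conv\big\{(\|u\|,\ \xi,\ \dist(\xi,D_*)):\ \|u\|\le c_0,\ \xi\in\partial\rho(u)\big\}.
\]
This set is compact. It is semialgebraic by the theorems of Carath\'eodory and Tarski--Seidenberg.

We claim that $(0,0,\delta)\in\cK$ implies $\delta=0$. Write this point as a convex combination with weights $\lambda_i>0$. All points in the combination have $u=0$. So their subgradients $\xi^i$ lie in $D$, and $\sum_i\lambda_i\xi^i=0$. Since $0\in D$, both $\lambda_i\xi^i$ and $-\lambda_i\xi^i=\sum_{l\ne i}\lambda_l\xi^l$ lie in $D$. Hence $\xi^i\in D_*$ for each $i$, which proves the claim.

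We now use the {\L}ojasiewicz inequality \cite[Corollary~2.6.7]{BCR98}: if $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set and $f_1^{-1}(0)\subset f_2^{-1}(0)$, then $|f_2|\le c|f_1|^\theta$ for some $c,\theta>0$. It yields
\begin{equation}\label{eq:loj}
\delta\le c\,(a+\|\xi\|)^\theta\qquad\text{for all }(a,\xi,\delta)\in\cK .
\end{equation}
By \eqref{eq:pert} and Step~1, with sums over $n\le k<2n$,
\[
\sum\frac{\|u_k\|}k=\cO(n^{-1/3}),\qquad
\sum\frac{\xi_k}k=2(u_n-u_{2n})-\sum\frac{u_k}k+2\sum\zeta_k=\cO(n^{-1/3}).
\]
Average the points $(\|u_k\|,\xi_k,\delta_k)\in\cK$ over this range with weights proportional to $1/k$. Since $\sum1/k\in[\frac12,1]$, inequality \eqref{eq:loj} gives $\sum\delta_k/k\le cn^{-\theta/3}$. Summing over dyadic blocks, we obtain
\begin{equation}\label{eq:summable}
\sum_{k\ge2}\frac{\delta_k\log k}k\le c .
\end{equation}

\step{4}{Removing the logarithm}
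Let $\Pi$ be the orthogonal projection onto $\cV^\perp$, and let $u_k'=u_k-\Pi u_k$. The set $D_*$ contains a ball of $\cV$ of some radius $\kappa>0$ about $0$. Since $D_*\subset\partial\rho(0)$, Step~2 gives
\[
\kappa\|u_k'\|\le\rho(u_k)\le c\,(\log k)/k .
\]
Let $\hat\xi_k\in D_*$ be the point nearest to $\xi_k$. Then $\Pi\hat\xi_k=0$, so $\|\Pi\xi_k\|\le\delta_k\le c$. Monotonicity gives $\langle\xi_k-\hat\xi_k,u_k\rangle\ge0$, and therefore
\[
\langle\Pi\xi_k,\Pi u_k\rangle=\langle\xi_k-\hat\xi_k,u_k-u_k'\rangle\ge-\delta_k\|u_k'\| .
\]
Inserting these bounds into \eqref{eq:key} yields
\[
(k+1)\|\Pi u_{k+1}\|^2\le k\|\Pi u_k\|^2+c\,\frac{\delta_k\log k}k+\omega_k .
\]
By \eqref{eq:summable}, $k\|\Pi u_k\|^2$ is bounded. So is $k\|u_k'\|^2$. Thus $V_k$ is bounded, and \eqref{eq:values} completes the proof.
\end{proof}

\subsection{Convergence analysis of the semi-implicit scheme}
The semi-implicit step does not require inverting $C_k$. As in \cite{ABLSS19}, one can work in ensemble coordinates. Let $m_k$ be the mean after the EKI part of \eqref{eq:scheme}, and let $E_k$ have columns $J^{-1/2}e_k^{(j)}$. Then $\bar x_{k+1}=m_k+E_kb$, where $b\in\R^J$ minimizes $R(m_k+E_kb)+\frac1{2h}b^\top b$. This subproblem involves no forward evaluations.

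\begin{theorem}\label{thm:prox}
Let $A$ be arbitrary, let Assumption~\ref{ass:Q} hold, and let $x_*$ minimize $\Phi_R$ over $\cH$. If $h\lambda_{\max}(C_0S)\le1/3$, the semi-implicit scheme has unique iterates, and
\[
\Phi_R(\bar x_k)-\Phi_R(x_*)\le\frac{9\,\|\bar x_0-x_*\|_{C_0}^2}{2h(k+1)},\qquad k\ge1 .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:restrict} and \eqref{eq:mean}, the scheme is equivalent to taking for $u_{k+1}$ the unique minimizer of
\[
v\mapsto F(v)+\tfrac12(v-u_k)^\top(Q_k^{-1}-\Lambda)(v-u_k).
\]
Since $0\preceq\Lambda\preceq Q_k^{-1}$, it follows that
\begin{equation}\label{eq:descent}
F(u_{k+1})\le F(v)+\tfrac12\|v-u_k\|_{Q_k}^2\qquad\text{for all }v .
\end{equation}

We next bound $\|u_k\|_{Q_k}$. From $\langle\xi_k,u_{k+1}\rangle\ge0$ and \eqref{eq:mean} we get $\|u_{k+1}\|_{Q_k}\le\|T_ku_k\|_{Q_k}$. For $k=0$ the right-hand side is at most $\|u_0\|_{Q_0}$. For $k\ge1$ it equals $\|T_kT_{k-1}^{-1}u_k\|_{Q_{k-1}}$. The diagonal entries of $Q_k\Lambda$ evolve by $\psi(q)=q(1-q)^2$. Both $\psi(q)$ and $(1-\psi(q))/(1-q)$ are increasing on $[0,\frac13]$. With $\hat q_k=\|Q_k\Lambda\|$, we therefore have $\|T_kT_{k-1}^{-1}\|=(1-\hat q_k)/(1-\hat q_{k-1})$. The product of these factors telescopes, so
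\[
\|u_{k+1}\|_{Q_{k+1}}\le\frac{\|u_{k+1}\|_{Q_k}}{1-\hat q_k}\le\frac{\|u_0\|_{Q_0}}{1-\hat q_0}\le\tfrac32\|u_0\|_{Q_0}.
\]

Set $a=\frac94\|u_0\|_{Q_0}^2=\frac9{4h}\|\bar x_0-x_*\|_{C_0}^2$, and take $v=\frac k{k+2}u_k$ in \eqref{eq:descent}. This gives $F(u_1)\le a/2$ and, by convexity,
\[
F(u_{k+1})\le\frac k{k+2}F(u_k)+\frac{2a}{(k+2)^2},\qquad k\ge1 .
\]
Induction yields $F(u_k)\le2a/(k+1)$.
\end{proof}

\section{Counterexamples}\label{sec:examples}

\subsection{A logarithmic loss for the explicit scheme}
\begin{proposition}\label{prop:lower}
Let $d\ge5$, $0<\gamma<1-\frac2{d-2}$, $A=\Gamma=I$, $y=0$, and $hC_0=q_0I$ with any $q_0\in(0,1)$. There are a convex Lipschitz function $R\ge0$, a Borel selection of $\partial R$ and an initial mean such that $x_*=0$ and the explicit scheme satisfies
\[
\Phi_R(\bar x_k)-\Phi_R(x_*)\ge\tfrac12\|\bar x_k-x_*\|^2\ge c\,\frac{(\log k)^\gamma}k,\qquad k\ge2,
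\]
for some $c>0$.
\end{proposition}

\begin{proof}
Here $hC_k=q_kI$ with $q_{k+1}=q_k(1-q_k)^2$. For positively homogeneous $R$, the variable $z_k=\bar x_k/\sqrt{q_k}$ satisfies
\[
z_{k+1}=z_k-\eta_kg_k,\qquad g_k\in\partial R(z_k),\qquad \eta_k=\sqrt{q_k}/(1-q_k).
\]
The steps $\eta_k$ decrease, and they are of order $k^{-1/2}$ by Lemma~\ref{lem:collapse}.

\step{1}{The regularizer}
Choose unit vectors $\theta_1,\theta_2,\dots\in\R_+^{d-1}$ successively so that $\|\theta_j-\theta_i\|\ge\kappa\,i^{(\gamma-1)/2}$ for $j>i$. This is possible for small $\kappa\in(0,1)$. Indeed, the excluded caps have total area at most $c\kappa^{d-2}\sum_ii^{(\gamma-1)(d-2)/2}$, and the series converges. Thus
\[
\langle\theta_i,\theta_j\rangle\le1-\varepsilon_i\quad\text{for }j>i,\qquad\varepsilon_i=\tfrac12\kappa^2i^{\gamma-1}.
\]
For $\beta\in(0,1-q_0)$ to be fixed below, let $b_i=\beta\,i^{\gamma/2-1}\eta_{2^{i+1}}$, which is decreasing in $i$. For $(s,w)\in\R\times\R^{d-1}$ define
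\[
R(s,w)=\max\Big\{\|w^-\|,\ \sup_i\big(\langle\theta_i,w\rangle-b_is\big)\Big\},
\]
where $w^-$ is the componentwise negative part. This function is convex, Lipschitz, nonnegative and positively homogeneous. Hence $x_*=0$.

\step{2}{The trajectory}
Let $z_0=(1,0)$ and $g_0=g_1=0$. For $2^i\le k<2^{i+1}$ with $i\ge1$, set
\[
g_k=\big(0,-\tfrac{\eta_{k+1}}{\eta_k}\theta_i\big)\ \text{ for even }k,\qquad g_k=(-b_i,\theta_i)\ \text{ for odd }k .
\]
In this block, $z_k=(s_k,0)$ for even $k$ and $z_k=(s_k,\eta_k\theta_i)$ for odd $k$. Each odd step increases $s_k$ by $\eta_kb_i$. The increase over the block is therefore comparable to $\beta i^{\gamma/2-1}$, and
\[
c_1\beta\,i^{\gamma/2}\le s_k\le c_2\,i^{\gamma/2},
\]
with $c_1,c_2>0$ independent of $\beta$. Choose $\beta\le\kappa^2/(2c_2)$, so that $b_is_k\le\varepsilon_i\eta_k$.

\step{3}{Verification}
At a point $(s,0)$ with $s>0$ we have $R=0$. Every $(0,-v)$ with $v\in\R_+^{d-1}$ and $\|v\|\le1$ is a subgradient there, which covers $k=1$ and all even $k$. For odd $k$ in block $i$, the $i$th linear piece has value $\eta_k-b_is_k\ge(1-\varepsilon_i)\eta_k>0$ at $z_k$. Pieces with $j>i$ are at most $(1-\varepsilon_i)\eta_k$, pieces with $j<i$ are at most $\eta_k-b_js_k\le\eta_k-b_is_k$, and $w^-=0$. So $g_k\in\partial R(z_k)=\partial R(\bar x_k)$ for all $k$.

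Since $b_i\le\beta\eta_k<\sqrt{q_k}\,s_k$, the first coordinate of $\bar x_k$ strictly decreases. The iterates are thus distinct. Assigning $g_k$ to $\bar x_k$, and the minimal-norm subgradient to every other point, defines a Borel selection. Finally, $\|\bar x_k\|^2\ge q_ks_k^2\ge c(\log k)^\gamma/k$.
\end{proof}

\begin{remark}
For $q_0\le1/4$ this example meets the hypotheses of \cite[Theorem~4.4]{W26}. For any fixed $k_0$, its error averaged over $k_0\le k\le n$ is at least of order $(\log n)^{1+\gamma}/n$, which contradicts the bound $\cO(\log n/n)$ stated there. The proof in \cite{W26} treats $\|C_k^{-1}-C_{k-1}^{-1}\|$ as tending to zero, whereas $C_k^{-1}-C_{k-1}^{-1}\to2hS$ by Lemma~\ref{lem:collapse}.
\end{remark}

\subsection{Explosion and stalling of the particle-wise flow}
Under \eqref{eq:P} the determinant of the covariance cannot grow, but its largest eigenvalue can.

\begin{proposition}\label{prop:blowup}
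There are a globally Lipschitz $G:\R^4\to\R^4$, the indicator function $R$ of a closed convex set, and an admissible ensemble with $C(x_0)\succ0$ such that \eqref{eq:P}, with $y=0$ and $\Gamma=I$, has $T_*=1/2$.
\end{proposition}

\begin{proof}
We construct a self-similar motion in the plane and then combine two copies of it.

\step{1}{A planar ensemble}
The closed convex set $\cK=\{x\in\R_+^2:x_1^7x_2\ge7^7\}$ is invariant under $e^{\tau L}$, where $L=\operatorname{diag}(1,-7)$. Its inner normal at $p=(7,1)$ is $n=(1,1)$. Put
\[
v=\frac12\begin{pmatrix}7\\-9\end{pmatrix},\qquad
\hat C=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad
\Sigma=nv^\top-L\hat C=\frac12\begin{pmatrix}3&-7\\-7&19\end{pmatrix}\succ0 .
\]
Note that $\hat Cn=n$ and $\langle n,v\rangle=-1$. For large $J$, define $N\succ0$ by $N^2=\frac J{J-1}(\hat C-\frac{25}{J-1}vv^\top)$, so that $\|N\|\le\sqrt6$. Let $\omega_2,\dots,\omega_J$ be the vertices of a centered regular polygon of radius $\sqrt2$, and set
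\[
w_1=5v,\qquad w_j=-\tfrac5{J-1}v+N\omega_j\quad(j\ge2).
\]
These vectors have mean zero and covariance $\hat C$, and $\langle n,w_j-w_1\rangle\ge5-\sqrt{24}>0$ for $j\ge2$. After a generic rotation of the polygon, their first coordinates are distinct. For small $\varepsilon>0$, the points $p_j=p+\varepsilon(w_j-w_1)$ lie in $\cK$. Their covariance is $C=\varepsilon^2\hat C$.

\step{2}{Self-similar motion}
Let $g_1=-\frac J{5\varepsilon}n$ and $g_j=0$ for $j\ge2$, so that $g_j$ lies in the normal cone of $\cK$ at $p_j$. The vectors $f_j=Lp_j+Cg_j$ satisfy $\frac1J\sum_jf_j(\varepsilon w_j)^\top=-\varepsilon^2\Sigma$. Define outputs $o_j=-\varepsilon^{-1}\Sigma^{-1/2}f_j$. Their cross-covariance with the points $p_j$ is $C^{x,o}=\varepsilon\Sigma^{1/2}$, and hence
\[
Lp_j=-C^{x,o}o_j-Cg_j .
\]
Let $e^{\tau(t)}=(1-2t)^{-1/2}$, so that $\dot\tau=e^{2\tau}$. Multiplying the last identity by $e^{2\tau}e^{\tau L}$ shows that $t\mapsto e^{\tau L}p_j$ satisfies \eqref{eq:P}, with outputs $e^\tau o_j$ and normal vectors $e^{2\tau}e^{-\tau L}g_j$.

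\step{3}{A Lipschitz forward map}
Repeat the construction with a second parameter $\varepsilon'$, obtaining $p_j'$ and $o_j'$. Let $a_j,a_j'$ be the first coordinates of $p_j,p_j'$. If $\varepsilon'$ is small enough, the $J^2$ points $(a_i,a_j')$ lie on distinct rays from the origin. Linear interpolation on sectors then gives a positively homogeneous, globally Lipschitz map $\Psi:\R^2\to\R^4$ with $\Psi(a_i,a_j')=(o_i,o_j')$.

Set $G(x,x')=\Psi(x_1,x_1')$, and let $R$ be the indicator function of $\cK\times\cK$. The $J^2$ particles $(e^{\tau L}p_i,e^{\tau L}p_j')$ have outputs $e^\tau(o_i,o_j')$. Their covariance and cross-covariance are block diagonal, so they solve \eqref{eq:P} by Step~2. They diverge as $t\uparrow1/2$.
\end{proof}

The last example explains why Section~\ref{sec:discrete} uses the subgradient at the mean.

\begin{proposition}
For $G(x)=x$ on $\R^2$ and $\Gamma=I$, there are a finite polyhedral $R\ge0$, data $y$, and an ensemble with $C(x_0)\succ0$ such that all particles of \eqref{eq:P} converge to a point that does not minimize $\Phi_R$.
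\end{proposition}

\begin{proof}
Let $v_1,v_2,v_3$ be the vertices of a centered equilateral triangle with $\|v_j\|^2=2$. Put $R(x)=\max_j\langle v_j,x\rangle$ and $y=-\frac34v_1$. For $x^{(j)}=s(v_j-y)$ with $s>0$ we have $C=s^2I$. Also $v_j\in\partial R(x^{(j)})$, because $\langle v_j-v_i,v_j-y\rangle\ge\frac34$ for $i\ne j$. These particles therefore solve \eqref{eq:P} if $\dot s=-s^2(1+s)$, and then they converge to $0$. However, $\langle y,v_1\rangle=-\frac32<-1$, so $y\notin\conv\{v_1,v_2,v_3\}=\partial R(0)$. Thus $0$ is not a minimizer.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Both SEKI flows are well-posed for nonlinear models and ensembles of any size, and a solution can end only by becoming unbounded. For linear models, the explicit scheme attains the optimal last-iterate rate with semialgebraic regularizers, and the semi-implicit scheme attains it with general convex ones.

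Two questions remain open. Our rates are restricted to linear forward maps, and the long-time behavior in the nonlinear case is not addressed. In addition, Proposition~\ref{prop:lower} matches the power of the logarithm in Theorem~\ref{thm:rate} only as $d\to\infty$, and we have not determined the exact power in a fixed dimension.

\end{document}
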